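# Onset of the Ramp in Symmetric Random Circuits at Zero Charge Density: Non-Abelian Groups and General Gates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the ramp of the spectral form factor forms in random and Brownian circuits with a continuous compact symmetry group $G$, Abelian or not, at fixed local dimension. The circuits act in continuous time on an open chain of $N$ qudits. We assume that the gate distribution is reversible, that the gates generate a connected group containing the Heisenberg exchange, and that $G$ accounts for every conservation law. Let $U$ be the circuit of depth $\tau N^2$, restricted to a symmetry sector $\lambda$ of vanishing charge density. For each fixed $k$ we prove that $\mathbb E|\mathrm{Tr}\,U^k|^2=kZ_\lambda(k\tau)+o(1)$, where $Z_\lambda$ is an explicit integral over $G$. Up to a global phase of $U$, the traces become independent Gaussians. The gates enter only through their diffusion matrix. This gives the ramp time with its exact coefficient. For a simple group and small tolerance, the singlet sector reaches the ramp in half the time of the others.

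## 1 Introduction and Summary

The linear ramp of the spectral form factor is a standard signature of random matrix statistics. In an extended system it appears only after a time $t_{\rm ramp}$. Gharibyan, Hanada, Shenker and Tezuka [1] proposed that, for local dynamics with a conservation law, this is the diffusion time rather than the scrambling time.

They also gave the proposal a precise form for circuits. One runs a random circuit for a time $t$, treats the result $U(t)$ as a Floquet operator, and asks when
$$u(k,t)=\mathbb E\,|\mathrm{Tr}\,U(t)^k|^2$$
reaches its random matrix value $k$ within a symmetry sector. They analyzed $k=1$ for a spin-conserving qubit circuit and raised the question of the dependence on $k$.

That calculation reduces to a classical exclusion process, for reasons special to the example. With a non-Abelian symmetry, no basis diagonalizes all the charges. With general gates, the charge densities obey no closed equation. For $k\ge2$, the replicas interact strongly. We show that a single formula nevertheless describes the onset of the ramp.

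### 1.1 Summary of Results

Section 2 defines the circuits and states the theorem. For reversible circuits on an open chain satisfying assumptions (A) and (B) below, sectors of vanishing charge density, and fixed $k$, it gives
$$u(k,\tau N^2)=k\,Z_\lambda(k\tau)+o(1),$$
where
$$Z_\lambda(\tau)=\int_G dg\,|\chi_\lambda(g)|^2\prod_{n\ge1}\det{}_{\mathfrak g}\!\big(1-e^{-\pi^2n^2\tau D}\,\mathrm{Ad}\,g\big)^{-1}. \tag{1}$$
Here $\chi_\lambda$ is the character of the sector and $D$ is the diffusion matrix on the Lie algebra $\mathfrak g$. The factor multiplying the ramp depends only on the total elapsed time $kt$.

In Section 3 we write the moments of $U(t)$ in terms of a ferromagnet and prove a gap for its mean field version. In Section 4 we show that every state of energy $O(N^{-2})$ is approximately a polynomial in charge fluctuations applied to a ground state. Section 5 computes the energies of these states, and Section 6 evaluates the traces. The appendices contain a bound on the number of levels and the identification of $D$.

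**Other relevant work**

For one particle, diffusive corrections to random matrix statistics are given by the Altshuler–Shklovskii formulas, proved for band matrices by Erdős and Knowles [2]. The closest many-body result is that of Friedman, Chan, De Luca and Chalker [3]. They solved a $U(1)$ Floquet circuit at infinite local dimension and, neglecting magnon interactions, obtained the Abelian form of (1) on a ring. They asked whether that form is exact and universal, and what happens for non-Abelian symmetries. We answer these questions for the deep circuits of [1]. Related predictions come from a random phase approximation [4] and from effective field theory [5]. The ramp has been proved for dual-unitary circuits without a diffusing charge [6].

The description of symmetric circuits by ferromagnets is developed in [7, 8]. Lastres and Moudgalya [9] describe their product ground states as a singular variety. Rigorous gaps of order $N^{-2}$ are due to Yada [10] for $U(1)$ qubit circuits, and to Liang and Zhu [11] for the second moment of the $SU(2)$ qubit chain. Those results cover all charge sectors. The form factor requires the whole spectrum on the scale $N^{-2}$, with its multiplicities and replica quantum numbers.

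We borrow several methods: comparison by paths [12], the quantum de Finetti theorem [13], Knabe's squaring of a frustration-free Hamiltonian [14], and the variational formula for diffusion [15]. Appendix B adapts the comparison of Dirichlet and Neumann problems used in homogenization [16]. The bosonic picture has rigorous precedents in [17].

## 2 Random/Brownian Circuits with a Symmetry

Consider an open chain of $N$ qudits of dimension $q\ge2$. We write $\mathrm{tr}$ for the normalized trace and $\langle O,O'\rangle=\mathrm{tr}\,O^\dagger O'$. Let $G\subset SU(q)$ be a closed subgroup of positive dimension, and let $\mathfrak g$ be the real space of its Hermitian generators.

Fix $r\ge2$. The windows $[x,x+r-1]$ are driven independently and identically in one of two ways.

* **Random circuit.** Gates $\gamma$ are applied at the times of a rate one Poisson clock. Their law $\nu$ is reversible, meaning invariant under $\gamma\mapsto\gamma^{-1}$.
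* **Brownian circuit.** The Hamiltonian is $\sum_i\xi_i(t)L_i$, with finitely many fixed Hermitian $L_i$ and independent standard white noises $\xi_i$. The gates are the $e^{isL_i}$.

Let $\Gamma\subset U(q^r)$ be the closed group generated by the gates and the scalar phases. We assume:

**(A)** $\Gamma$ is connected and contains $e^{i\theta\,\mathrm{SWAP}}$ for all $\theta$ and all neighboring sites of the window.

**(B)** For all large $N$, the operators commuting with every gate on the chain are exactly the linear combinations of the $g^{\otimes N}$, $g\in G$.

In the two cases define
$$\nabla_xO=2^{-1/2}\big(\gamma_xO\gamma_x^{-1}-O\big)_\gamma,\qquad \nabla_xO=2^{-1/2}\big(i[L_{i,x},O]\big)_i .$$
Squared norms include the integral over $\nu$ or the sum over $i$. The diffusion matrix is defined by
$$\langle T,DT\rangle=\inf_O\Big\|\nabla_0\sum_{y\in\mathbb Z}\big(yT_y+O_y\big)\Big\|^2,\qquad T\in\mathfrak g, \tag{2}$$
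where $O$ runs over local Hermitian operators and $O_y$ is the translate of $O$ by $y$. Only finitely many terms contribute. The matrix $D$ commutes with $\mathrm{Ad}\,G$.

Decompose $(\mathbb C^q)^{\otimes N}=\bigoplus_\lambda V_\lambda\otimes\mathcal H_\lambda$ under $G$, so that $U(t)=\bigoplus_\lambda 1\otimes U_\lambda(t)$. Let $|\lambda|^2$ be the quadratic Casimir of $V_\lambda$.

**Theorem 1.** *Assume (A) and (B). Then $D$ is positive definite. Let $\lambda=\lambda_N$ be sectors occurring in the chain with $|\lambda_N|=o(N)$. Fix $\tau_0>0$ and nonnegative integers $a_j,b_j$ with $\sum ja_j=\sum jb_j<\infty$. Then for $U=U_\lambda(\tau N^2)$,*
$$\mathbb E\prod_j(\mathrm{Tr}\,U^j)^{a_j}\big(\overline{\mathrm{Tr}\,U^j}\big)^{b_j}=\delta_{ab}\prod_j a_j!\,\big(jZ_\lambda(j\tau)\big)^{a_j}+o(1) \tag{3}$$
*as $N\to\infty$, uniformly in $\tau\ge\tau_0$.*

Multiplying $U$ by an independent uniform phase removes all moments with $\sum ja_j\ne\sum jb_j$. The variables $\mathrm{Tr}\,U^j/\sqrt{jZ_\lambda(j\tau)}$ then converge to independent standard complex Gaussians. As $\tau\to\infty$ this becomes the Haar result of Diaconis and Shahshahani [18].

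The restriction on $\lambda$ includes the typical sectors. By Markov's inequality, those with $|\lambda|\le N^{3/4}$ fill all but a vanishing fraction of the Hilbert space.

Let $t_{\rm ramp}(k,\epsilon)$ be the time after which $|u(k,t)/k-1|$ stays at most $\epsilon$ in the sector $\lambda$.

**Corollary 2.** *Under the same assumptions, for fixed $k$ and $\epsilon>0$,*
$$t_{\rm ramp}(k,\epsilon)=\big(\tau_\lambda(\epsilon)+o(1)\big)\frac{N^2}{k},\qquad Z_\lambda(\tau_\lambda(\epsilon))=1+\epsilon .$$
*If $G$ is connected and simple, then $D$ is a scalar. In that case, as $\epsilon\to0$, we have $\tau_\lambda(\epsilon)\sim\log(1/\epsilon)/(\pi^2D)$ for nontrivial $\lambda$, and half of this for the singlet.*

*Proof.* Expanding (1) gives a sum of exponentials with nonnegative integer coefficients and constant term one. Each coefficient is the multiplicity of $V_\lambda$ in $V_\lambda\otimes R$, for a product $R$ of symmetric powers of $\mathfrak g$. It therefore lies between $\dim R^G$ and $\dim R$. Since $\mathrm{Sym}^2\mathfrak g$ has an invariant, $Z_\lambda$ decreases strictly from $\infty$ to $1$, with bounds on its values and slope that are uniform in $\lambda$. The first claim follows from (3).

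For simple $G$, the coefficient of $e^{-\pi^2D\tau}$ is positive exactly when $\lambda$ is nontrivial. The coefficient of $e^{-2\pi^2D\tau}$ is always positive. ∎

**Examples**

For any $G$, let $\Gamma$ be the group of all symmetric unitaries on $r$ sites. Then (A) holds. Assumption (B) holds once the ideal of homogeneous polynomials vanishing on $G$ is generated in degrees at most $r$, and hence for all large $r$. For $SU(q)$, and for $U(1)$ on qubits, $r=2$ suffices. Every reversible gate law generating this $\Gamma$ is covered.

If $\nu$ is Haar measure on this group, $O=0$ is optimal in (2) and $D=r(r^2-1)/12$. In particular, for qubit gates $e^{i\theta\,\mathrm{SWAP}}$ with uniform $\theta$, and total spin $S=o(N)$,
$$Z_S(\tau)=\frac2\pi\int_0^\pi\frac{\sin^2((2S+1)\alpha)\,d\alpha}{\prod_{n\ge1}(1-x_n)(1-2x_n\cos2\alpha+x_n^2)},\qquad x_n=e^{-\pi^2n^2\tau/2}.$$
For $G=U(1)$, formula (1) reduces to $\prod_n(1-e^{-\pi^2n^2D\tau})^{-1}$, the open chain version of the prediction in [3].

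## 3 The Replica Ferromagnet

Fix the number $k$ of replicas. Constants $c,C>0$ may depend on $k$ and on the circuit. Let $W=\mathrm{End}((\mathbb C^q)^{\otimes k})$, of dimension $\Delta=q^{2k}$. For $X\in W^{\otimes N}$,
$$\mathbb E\,U(t)^{\otimes k}XU(t)^{\dagger\otimes k}=e^{-tH}X,\qquad\langle X,HX\rangle=\sum_x\|\nabla_xX\|^2,$$
where $\nabla_x$ now uses $\gamma^{\otimes k}$, or the sum of $L_i$ over replicas. We regard $\mathfrak g^k$ as a subspace of $W$, acting by left multiplication. The operator $H$ commutes with left and right multiplication by $G^k\rtimes S_k$, acting simultaneously on all sites.

### 3.1 Comparison with Mean Field Operators

Let $S_{xy}$ exchange two factors of $W^{\otimes N}$, and let $\mathcal K_n$ be the kernel of $H$ on $n$ sites. By (A), $\mathcal K_n\subset\mathrm{Sym}^nW$. Let $h$ project onto $\mathrm{Sym}^rW\ominus\mathcal K_r$, and let $h_A$ be its copy on a set $A$ of $r$ sites. Then $\mathcal K_n$ consists of the symmetric tensors killed by $h_A$. Put
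$$K=\frac1N\sum_{x<y}(1-S_{xy}),\qquad M=N\binom Nr^{-1}\sum_{|A|=r}h_A .$$
Both operators commute with site permutations. A subscript $B$ denotes the corresponding operator for an interval $B$.

For $|B|\ge r$, $x,y\in B$ and $A\subset B$, we have
$$\|(1-S_{xy})X\|^2+\|h_AX\|^2\le C|B|\,\langle X,H_BX\rangle,\qquad K_B+M_B\le C|B|^2H_B. \tag{4}$$
Indeed, each local term of $H$ dominates a multiple of $h$ and of each $1-S_{z,z+1}$ in its window. Write $S_{xy}$ as a product of adjacent transpositions, each used at most twice, and apply the triangle and Cauchy–Schwarz inequalities. The set $A$ can be moved to a window by at most $r$ transpositions.

A vector of $S_N$-type $\mu$ has **level** $\ell=N-\mu_1$. The sum of all transpositions acts on it as the sum of the contents of $\mu$. Hence on level $\ell$,
$$\max(\ell/2,\ \ell-\ell^2/N)\le K\le\ell. \tag{5}$$
We write $\mathbf 1_\ell$ for the projection onto level $\ell$.

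Let $\mathcal Q=\sum_T(N^{-1}\sum_xT_x)^2$, summed over an orthonormal basis of $\mathfrak g^k$. A vector is **$\delta$-neutral** if it lies in the spectral subspace $\mathcal Q\le\delta^2$. A **neutral sequence** is a bounded sequence of $\delta_N$-neutral vectors with $\delta_N\to0$. We usually suppress the index $N$.

An operator on $j$ sites changes the level by at most $j$, by the branching rule. It changes $N\mathcal Q^{1/2}$ by at most $Cj$, by the triangle inequality. The latter bound also holds when $j$ sites are contracted with a fixed tensor.

### 3.2 Product Ground States

Let $I$ be the ideal generated by the components of $h\,v^{\otimes r}$, viewed as polynomials in $v\in W$. Its zeros are the $v$ for which $v^{\otimes r}$ commutes with the replicated gates. Write $G_{\mathbb C}=Ge^{\mathfrak g}$, and define the algebraic group
$$\mathcal G=\{z\,\sigma\,g_1\otimes\dots\otimes g_k:\ z\in\mathbb C^*,\ \sigma\in S_k,\ g_a\in G_{\mathbb C}\}.$$
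Let $\mathcal G_u$ be its unitary subgroup. Put $\mathcal E_n=\mathrm{span}\{v^{\otimes n}:v\in\mathcal G_u\}\subset\mathcal K_n$, and let $\Pi$ project onto $\mathcal E_n$.

**Lemma 3.**
*(a) The invertible zeros of $I$ are the elements of $\mathcal G$.*
*(b) At $v\in\mathcal G$, the differentials of the generators of $I$ have common kernel $\mathbb Cv+\mathfrak g^k_{\mathbb C}v$. Thus $I$ locally generates the ideal of the smooth variety $\mathcal G$.*
*(c) If a unit vector $v$ is a zero of $I$ and $\langle v,Tv\rangle=0$ for all $T\in\mathfrak g^k$, then $v\in\mathcal G_u$.*

*Proof.* We start with one replica. If $v^{\otimes r}$ commutes with $\Gamma$, then (B) shows that every homogeneous polynomial vanishing on $G$ vanishes at $v$. So $v$ lies in the Zariski closure of $\mathbb C^*G_{\mathbb C}$, which is also its Euclidean closure. If $v$ is invertible, it lies in $\mathbb C^*G_{\mathbb C}$.

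Let $t_\alpha$ be a Hermitian orthonormal basis of $\mathfrak k=\bigoplus_{a=1}^k\mathfrak{sl}_q\subset W$. Up to constants, the replicated exchange is generated by $\Omega=\sum_\alpha t_\alpha\otimes t_\alpha$. Every zero of $I$ therefore satisfies $[v\otimes v,\Omega]=0$.

(a) If $v$ is invertible, this says that conjugation by $v$ preserves $\mathfrak k$. It permutes the simple ideals of $\mathfrak k$, and hence the matrix algebras they generate. Thus $v=\sigma\,v_1\otimes\dots\otimes v_k$. Commutation with $\gamma^{\otimes k}$ now gives $v_a^{\otimes r}\gamma=c_a(\gamma)\gamma v_a^{\otimes r}$ for scalars $c_a(\gamma)$. Taking determinants gives $c_a^{q^r}=1$, so $c_a=1$ by connectedness. The one-replica statement applies to each $v_a$.

(b) If $w$ is in the kernel, then $\sum_x(wv^{-1})_x$ commutes with the replicated gates. By (a), $e^{swv^{-1}}\in\mathcal G$ for all $s$. So the kernel is the tangent space of $\mathcal G$, and the Jacobian criterion applies.

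(c) The matrix $\rho=vv^\dagger$ is a zero of $I$. Each one-replica marginal $\rho_a$ has $\rho_a^{\otimes r}$ commuting with $\Gamma$. By the first paragraph and polar decomposition, $\rho_a=\lim e^{T_j}/\mathrm{tr}\,e^{T_j}$ with $T_j\in\mathfrak g$. For $T\neq0$, the function $s\mapsto\mathrm{tr}(Te^{sT})/\mathrm{tr}\,e^{sT}$ increases strictly from zero. Since $\mathrm{tr}(T\rho_a)=0$ for all $T\in\mathfrak g$, it follows that $T_j\to0$ and $\rho_a=1$.

The matrix $C_{\alpha\beta}=\mathrm{tr}(t_\alpha t_\beta\rho)$ is therefore real and symmetric. Choose the $t_\alpha$ to diagonalize it. Multiply $[\Omega,\rho\otimes\rho]=0$ by $1\otimes t_\beta$ and trace out the second factor. This gives $C_{\beta\beta}[t_\beta,\rho]=0$. If $C_{\beta\beta}=0$, then $t_\beta\rho=0=\rho t_\beta$. In either case $\rho$ commutes with $t_\beta$, so $\rho=1$. Hence $v$ is unitary, and (a) applies. ∎

Part (c) is the reason for working at zero density. It keeps us away from the singular product states studied in [9].

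### 3.3 Limits of Symmetric Vectors

We use the quantum de Finetti theorem with a side system [13], applied to several blocks. Let $\Lambda$ be a set of sites of fixed size. Let $\xi_N$ be a bounded sequence, symmetric within each of a fixed number of disjoint blocks outside $\Lambda$, whose sizes tend to infinity. Along a subsequence there are a random vector $\zeta\in W^{\otimes\Lambda}$ and random unit vectors $v_B\in W$ with the following property. For each $j$, the reduced density matrix of $\xi_N$ on $\Lambda$ and $j$ sites of each block tends to
$$\mathbb E\Big[|\zeta\rangle\langle\zeta|\otimes\bigotimes_B|v_B\rangle\langle v_B|^{\otimes j}\Big].$$
We call $(\zeta,(v_B))$ a **symbol** of the sequence. The phases of the $v_B$ are immaterial. Statements about symbols hold almost surely on $\{\zeta\ne0\}$.

**Lemma 4.** *Let $X_N$ be symmetric within each of finitely many growing blocks. Let $\Lambda$ consist of $r$ sites from each block, and let $\kappa$ project onto $\mathcal K_{|\Lambda|}$ on these sites. Suppose $\xi_N=c_N(1-\kappa)X_N$ is bounded, for some scalars $c_N$, and has a symbol in which all $v_B$ equal one $v\in\mathcal G_u$. Then there are $w_B\perp v$ such that*
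$$\zeta=(1-\kappa)\sum_B\sum_{x\in\Lambda\cap B}(w_B)_x\otimes v^{\otimes(\Lambda\setminus x)}. \tag{6}$$

*Proof.* Let $p_e$ be the components of the polynomial map $(v_B)\mapsto(1-\kappa)\bigotimes_Bv_B^{\otimes r}$. Near $(v,\dots,v)$ their zeros are the tuples of parallel elements of $\mathcal G$. By Lemma 3(b), the common kernel of the $dp_e$ is the tangent space of this manifold. The $p_e$ therefore generate its local ideal, which is also generated by a subset of local coordinates.

Consequently, a combination $\sum c_ep_e$ with vanishing differential at this point is locally a combination of the $p_e$ whose coefficients vanish there. After clearing denominators, every linear relation among the $dp_e$ is the value at this point of a polynomial identity $\sum_e c_e(\cdot)p_e=0$. Such identities are generated by finitely many that are homogeneous in each $v_B$.

A polynomial homogeneous in each $v_B$ acts on block-symmetric tensors by contracting the corresponding number of sites in each block. Products of polynomials act by composition. The components of $\xi_N$ are $c_Np_eX_N$, so each identity gives $\sum_ec_e\xi_{N,e}=0$. Taking the limit of the squared norm gives $\sum_ec_e(v,\dots,v)\zeta_e=0$. Thus $\zeta$ lies in the range of the differential, which is (6). ∎

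### 3.4 The Mean Field Gap

**Lemma 5.** *There is $\delta>0$ such that, for all large $n$ and every $\delta$-neutral $\psi\in\mathrm{Sym}^nW$,*
$$\langle h_A\psi,h_{A'}\psi\rangle\ge c\|h_A\psi\|^2-C\|h_Ah_{A''}\psi\|^2\quad\text{if }|A\cap A'|=1,\ A\cap A''=\emptyset, \tag{7}$$
$$\langle\psi,M\psi\rangle\ge c\|(1-\Pi)\psi\|^2. \tag{8}$$

*Proof.* Put $\xi=h_A\psi$. The left side of (7) is the expectation in $\xi$ of the exchange of $A\setminus A'$ with $A'\setminus A$. Suppose that (7) fails for a given $c$, whatever $C$, $\delta$ and the lower bound on $n$. We then obtain a neutral sequence of unit vectors $\xi$ with $h_{A''}\xi\to0$, for which this expectation is less than $c$.

By Lemma 3(c), a symbol has $v\in\mathcal G_u$. Lemma 4 gives $\zeta=h(w\otimes v^{\otimes(r-1)})$. Since $\mathcal G_u$ acts transitively on itself and preserves $h$, we may choose $\|w\|\le C_0\|\zeta\|$ with $C_0$ independent of $v$. Let $\zeta'\in W$ be the contraction of $\zeta$ with $v^{\otimes(r-1)}$. Then $\|\zeta\|^2=\langle w,\zeta'\rangle$, so $\|\zeta'\|\ge\|\zeta\|/C_0$. The expectation tends to $\mathbb E\|\zeta'\|^2\ge C_0^{-2}$. This proves (7) for $c<C_0^{-2}$.

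Now let $M\psi=E\psi$ with $E>0$, so that $\xi\ne0$. Expand $E\|\xi\|^2=\langle\xi,M\psi\rangle$ over the sets in $M$. Those disjoint from $A$ contribute at least $\frac n2\|h_{A''}\xi\|^2$. Those meeting $A$ once have total weight $r^2+o(1)$. The others contribute $O(1/n)\|\xi\|^2$. By (7), $E\ge c$.

It remains to show that $\delta$-neutral vectors of $\mathcal K_n$ lie in $\mathcal E_n$, for small $\delta$ and large $n$. Otherwise there are a neutral sequence $\psi\in\mathcal K_n$ and a fixed homogeneous generator $p$ of the ideal of $\mathcal G$ with $p\psi\ne0$. The normalized vectors $p\psi$ are neutral and are killed by $I$. Their symbol therefore has $v\in\mathcal G_u$. They are also killed by every homogeneous $s$ with $sp\in I$, so all such $s$ vanish at $v$. This contradicts Lemma 3(b). ∎

## 4 Low Energy States

### 4.1 Charge Fluctuations

For $F:\{1,\dots,N\}\to\mathfrak g^k$ with zero sum, define the field
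$$\phi(F)=N^{-1/2}\sum_xF(x)_x .$$
It changes the level by at most one, and
$$\|\phi(F)X\|^2\le C\|F\|_\infty^2\,\langle X,(1+K)X\rangle. \tag{9}$$
To see this, take a real $f$ with zero sum. For each matrix unit $e$ of $\mathrm{End}\,W$, put $\phi_e=N^{-1/2}\sum f(x)e_x$. Then
$$\sum_e\phi_e^\dagger\phi_e=\frac{\Delta-1}N\sum_xf(x)^2-\frac1N\sum_{x\ne y}f(x)f(y)(1-S_{xy})\le\|f\|_\infty^2(\Delta+2K).$$

A **profile** is a uniformly bounded sequence of such $F$ that converges in $L^2[0,1]$ when viewed as step functions.

**Lemma 6.** *Let $Y,Y'\in\mathcal E_N$ be neutral sequences, and let all fields come from profiles.*

*(a) $\langle Y',\phi(F_1)\cdots\phi(F_n)Y\rangle=\langle Y',Y\rangle\sum_{\rm pairings}\prod\langle F_i,F_j\rangle_{L^2}+o(1)$.*

*(b) Let $Z,Z'$ be fixed products of fields applied to $Y,Y'$. For left multiplication by a fixed local operator $O$, we have $\langle Z',O_xZ\rangle=\mathrm{tr}(O)\langle Z',Z\rangle+o(1)$, uniformly in $x$.*

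*(c) For fixed $\ell$, $\|\mathbf 1_\ell\phi(F)\mathbf 1_\ell\|=O(N^{-1/2})$.*

*Proof.* By linearity, take profiles of the form $fT$. Let $\bar O$ be the average of $O$ over all site permutations. The symbol of $Y$ is unitary by Lemma 3(c), so
$$(\bar O-\mathrm{tr}\,O)Y\to0. \tag{10}$$

(a) Expand the product and group terms according to which sites coincide. By symmetry and (10), each matrix element is $\langle Y',Y\rangle$ times a product of one-site traces, up to $o(1)$. Inclusion–exclusion and $\sum f=0$ show that the total coefficient of each pattern is bounded. It tends to zero if three sites coincide. A pattern with an unpaired site contains $\mathrm{tr}\,T=0$. The pairings give the stated sum.

(b) For all $x,y$ we have $\|(1-S_{xy})Z\|=O(N^{-1/2})$, and likewise for $Z'$. So $O_x$ may be replaced by $\bar O$. Its commutator with a field is $O(N^{-1/2})$, and (10) applies.

(c) On level $\ell$, let $p_x$ project onto the vectors that have level $\ell$ with respect to the other $N-1$ sites. This corresponds to removing a box from the first row. The operator $\sum_{y\neq x}S_{xy}$ equals the content of the removed box. Hence $1-p_x\le\frac2N\sum_y(1-S_{xy})$, and $\sum_x(1-p_x)\le4\ell$.

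By the branching rule and Schur's lemma,
$$\mathbf 1_\ell T_x\mathbf 1_\ell=\tilde Tp_x+(1-p_x)T_x(1-p_x).$$
Here $\tilde T$ acts on the $S_N$ multiplicity spaces, is bounded, and does not depend on $x$. Since $\sum f(x)p_x=-\sum f(x)(1-p_x)$, the sum against $f$ is bounded. ∎

Let $F_j$ enumerate the functions $\sqrt2\cos(\pi ns)\,T$, with $n\ge1$ and $T$ in an orthonormal basis of $\mathfrak g^k$ made of one-replica generators. Sampling at $s=(x-\frac12)/N$ gives profiles.

Let $\mathcal F$ be the complex $L^2$ space of independent standard real Gaussians indexed by $j$. Let $\mathcal F_w$ be the finite-dimensional span of the Hermite polynomials whose mode numbers $n$, counted with multiplicity, sum to at most $w$. Define
$$J(P\otimes Y)=P(\phi(F_1),\phi(F_2),\dots)\,Y,\qquad Y\in\mathcal E_N,$$
with products of fields symmetrized. By Lemma 6(a), $J$ is asymptotically isometric on neutral sequences in $\mathcal F_w\otimes\mathcal E_N$. For $X\in W^{\otimes N}$, let $X^{(w)}\in\mathcal F_w\otimes\mathcal E_N$ be its image under the adjoint of $J$. If $X$ is a neutral sequence, so are the components of $X^{(w)}$.

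### 4.2 Completeness

**Proposition 7.** *If $X$ is a neutral sequence with $N^2\langle X,HX\rangle$ bounded, then*
$$\lim_{w\to\infty}\limsup_{N\to\infty}\|X-JX^{(w)}\|=0 .$$

Divide the chain into $m$ nearly equal intervals, called blocks. Let $\mathsf S_m$ symmetrize within each block. By (4) and (5),
$$\|(1-\mathsf S_m)X\|^2\le Cm^{-2}N^2\langle X,HX\rangle. \tag{11}$$

**Lemma 8.** *Let $m\le\log N$. Let $X=\mathsf S_mX$ be a neutral sequence of level at most $\sqrt N$. Suppose that $N\|(1-S_{xy})X\|^2$ is uniformly bounded, and that $N\|h_AX\|^2\to0$ uniformly over sets $A$ contained in a block.*

*Take $\Lambda$ as in Lemma 4, for a fixed number of the blocks. Then every symbol of $\xi=\sqrt N(1-\kappa)X$ has the form (6), with $w_B\in\mathfrak g^k_{\mathbb C}v$. Moreover, $\langle X,MX\rangle\to0$.*

*Proof.* The projection $1-\kappa$ is at most a constant times $h_{\Lambda\cap B}+\sum_{x,y\in\Lambda}(1-S_{xy})$. So $\xi$ is a neutral sequence, and its level is $O(\sqrt N)$.

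The hypothesis on $h_A$ makes each $v_B$ a zero of $I$. For sites $x,y\notin\Lambda$ in two different blocks, symmetry gives
$$\langle\xi,(1-S_{xy})\xi\rangle\le Cm^2N^{-1}\langle\xi,K\xi\rangle\to0 .$$
So the $v_B$ coincide. By (9), the charge density of a block and the global density differ on $\xi$ by $O(mN^{-1/4})$. Lemma 3(c) gives $v\in\mathcal G_u$, and Lemma 4 gives (6).

Since $h_{\Lambda\cap B}\zeta=0$, Lemma 3(b) shows that $w_B\in\mathfrak g^k_{\mathbb C}v$. It follows that $h_A\zeta=0$ for every $r$-set $A\subset\Lambda$. Any sequence of $r$-sets can be included in such sets $\Lambda$. Hence $N\max_A\|h_AX\|^2\to0$. ∎

*Proof of Proposition 7.*

**Step 1: smoothing.** Take $m=\lfloor\log N\rfloor$, $s=1/\log N$ and $X'=\mathbf 1_{\le\sqrt N}\mathsf S_me^{-sK}X$. By (4) and (11), $X'-X\to0$. The level cutoff removes a vector smaller than any power of $1/N$.

The operator $e^{-sK}$ averages over random permutations that move a given $r$-set with probability at most $rs$. For $A$ inside a block, (4) therefore gives
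$$\sqrt N\,\|h_AX'\|\le C(m^{-1/2}+s)+o(1).$$
Also $N\|(1-S_{xy})X'\|^2\le C$. Lemma 8 gives $\langle X',MX'\rangle\to0$.

Now fix $m$. Call a neutral sequence **tame** if it is symmetric within the $m$ blocks, has bounded level, and has expectation of $M$ tending to zero. The sequence $\mathbf 1_{\le\ell}\mathsf S_mX'$ is tame. Its distance from $X$ is at most $C(\ell^{-1/2}+m^{-1})+o(1)$, so it suffices to treat tame sequences.

**Step 2: a number operator identity.** Let $\phi_i$ be the fields with profiles
$$N\big(1_B/|B|-1_{B'}/|B'|\big)T,$$
for blocks $B<B'$ and $T$ in our basis of $\mathfrak g^k$.

Tame sequences satisfy the hypotheses of Lemma 8. Level projections preserve tameness. So do the $\phi_i$: they commute with $h_A$ for $A$ inside a block, and (9) and Lemma 8 then apply.

Let $X$ be tame of exact level $\ell\ge1$, and put $a_i=\mathbf 1_{\ell-1}\phi_i\mathbf 1_\ell$. If $\phi_i$ has profile $fT$, then (5) and Lemma 6(c) give
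$$2a_iX+o(1)=(\phi_i-[K,\phi_i])X=N^{-3/2}\sum_{x,y}f(x)(T_x-T_y)(1-S_{xy})X. \tag{12}$$

Apply Lemma 8 with all $m$ blocks. Up to $o(1)$, the right side of (12) is $\mathsf S_mO\xi$ for a fixed operator $O$ on $\Lambda$. Up to $O(1/N)$, the expectation of $\mathsf S_m$ in $O\xi$ is that of exchanging $\Lambda$ with a disjoint copy in the same blocks. Thus
$$\|\mathsf S_mO\xi\|^2\to\mathbb E\,|\langle v^{\otimes\Lambda},O\zeta\rangle|^2 .$$
For $x\in B$ and $y\in B'$ in $\Lambda$, formula (6) gives
$$(1-S_{xy})\zeta=\big((w_B-w_{B'})\otimes v-v\otimes(w_B-w_{B'})\big)\otimes v^{\otimes(|\Lambda|-2)} .$$
Substituting into (12) and into the definition of $K$, we find
$$\|a_iX\|^2\to\mathbb E\,|\langle Tv,w_B-w_{B'}\rangle|^2,\qquad\langle X,KX\rangle\to m^{-2}\sum_{B<B'}\mathbb E\,\|w_B-w_{B'}\|^2 .$$
The vectors $Tv$ form an orthonormal basis of $\mathfrak g^k_{\mathbb C}v$. Every subsequence has a further subsequence with a symbol, so
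$$\sum_i\|a_iX\|^2=m^2\ell\,\|X\|^2+o(1).$$
Polarize this identity and test it against the tame sequence $(\sum_i a_i^\dagger a_i-m^2\ell)X$. The result is
$$X=\frac1{m^2\ell}\sum_i\mathbf 1_\ell\phi_ia_iX+o(1). \tag{13}$$

**Step 3: induction.** Both $a_iX$ and $(1-\mathbf 1_\ell)\phi_ia_iX$ are tame of level below $\ell$. At level zero, (8) gives $X=\Pi X+o(1)$. By (13) and induction, every tame sequence is, up to $o(1)$, a finite sum of products of the $\phi_i$ applied to neutral sequences in $\mathcal E_N$.

By Lemma 6(a), the step profiles can be replaced by finite cosine sums with arbitrarily small error. Since $J$ is asymptotically isometric, $JX^{(w)}$ is asymptotically the best approximation of this form. ∎

## 5 Diffusion

Let $D'$ be a positive matrix on $\mathfrak g$, acting on each summand of $\mathfrak g^k$. Define $\mathcal L_{D'}$ on $\mathcal F$ by
$$\langle P,\mathcal L_{D'}P'\rangle=\sum_{i,j}\langle\partial_iP,\partial_jP'\rangle\int_0^1\langle F_i',D'F_j'\rangle\,ds .$$
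This is the Hamiltonian of free bosons with one-particle energies $\pi^2n^2D'$. It preserves each $\mathcal F_w$.

**Proposition 9.** *The matrix $D$ is positive definite, and the following hold for each $w$.*

*(a) For $\epsilon>0$ there are linear maps $\tilde J$ such that every neutral sequence $\Xi\in\mathcal F_w\otimes\mathcal E_N$ satisfies $\tilde J\Xi-J\Xi\to0$ and*
$$N^2\langle\tilde J\Xi,H\tilde J\Xi\rangle\le\langle\Xi,(\mathcal L_D+\epsilon)\Xi\rangle+o(1).$$

*(b) Every neutral sequence $X$ with $N^2\langle X,HX\rangle$ bounded satisfies*
$$N^2\langle X,HX\rangle\ge\langle X^{(w)},\mathcal L_DX^{(w)}\rangle-o(1).$$

**The upper bound**

For each basis vector $T$, choose a nearly optimal $O^T$ in (2), in the same replica. Let $\omega^T=\nabla_0\sum_y(yT_y+O^T_y)$. The infimum in (2) is a squared distance to a linear subspace, so the Gram matrix of the $\omega^T$ can be made arbitrarily close to $D$. Different replicas are orthogonal because gradients are traceless.

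For $F_j=f_jT$, put
$$\tilde\phi_j=\phi(F_j)+N^{-3/2}\sum_yf_j'(y/N)\,O_y^T,$$
summing over translates inside the chain. Define $\tilde J$ using these fields. The corrections have operator norm $O(N^{-1/2})$, so $\tilde J\Xi-J\Xi\to0$.

Charge conservation and Taylor expansion give
$$\nabla_x\tilde\phi_j=N^{-3/2}f_j'(x/N)\,\omega_x^T+O(N^{-5/2}).$$
This also holds near the ends, where $f_j'=O(1/N)$. Elements of $\mathcal E_N$ commute with the gates. Moving a local operator past a field costs a factor $O(N^{-1/2})$. The product rule therefore gives
$$\nabla_x\tilde J\Xi=N^{-3/2}\sum_jf_j'(x/N)\,\omega_x^{T}\,J\partial_j\Xi+O(N^{-2}),$$
where $T$ is the generator belonging to $F_j$. Squaring, summing over $x$ and applying Lemma 6(a,b) proves (a).

**The lower bound**

Take one replica on $n\ge r$ sites. The operator $T_n-T_1$ is orthogonal to $\mathcal K_n$. Define $\psi_n[T]\perp\mathcal K_n$ and a real symmetric matrix $R_n$ by
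$$H\psi_n[T]=T_n-T_1,\qquad\langle T,R_nT'\rangle=\frac{\langle\psi_n[T],T'_n-T'_1\rangle}{n-1}.$$
Equivalently,
$$(n-1)\langle T,R_nT\rangle=\sup_X\big[2\,\mathrm{Re}\langle T_n,(1-S_{1n})X\rangle-\langle X,HX\rangle\big].$$
By (4), $R_n\le C$. Testing with a multiple of $\sum xT_x$ gives $R_n\ge c$.

We first prove (b) with $R_n^{-1}$ in place of $D$, for fixed $n$. Write $\mathcal L=\mathcal L_{R_n^{-1}}$. Cover the chain, apart from fewer than $n$ sites, by intervals $b=[b_-,b_+]$ of $n$ sites, with consecutive intervals sharing an endpoint. Then $\sum_bH_b\le H$.

Let $Z_j=J\partial_jX^{(w)}$. Obtain $Z_{j,b}$ from it by freezing every profile on $b$ at its value at $b_-$. Then $Z_{j,b}=Z_j+O(N^{-3/2})$, and $Z_{j,b}$ commutes with the gates in $b$. Put
$$T^{j,b}=R_n^{-1}F_j'(b_-/N),\qquad\Psi_b=N^{-3/2}\sum_j\psi_b[T^{j,b}]\,Z_{j,b},$$
where $\psi_b$ is $\psi_n$ placed on $b$ in the appropriate replica. Positivity of $H_b$ gives
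$$N^2\langle X,HX\rangle\ge2\,\mathrm{Re}\langle\Theta,X\rangle-N^2\sum_b\langle\Psi_b,H_b\Psi_b\rangle, \tag{14}$$
with
$$\Theta=N^2\sum_bH_b\Psi_b=N^{1/2}\sum_{j,b}\big(T^{j,b}_{b_+}-T^{j,b}_{b_-}\big)Z_{j,b}.$$
By Lemma 6(a,b), the subtracted term in (14) is $\langle X^{(w)},\mathcal LX^{(w)}\rangle+o(1)$.

The vector $\Theta$ is bounded. Indeed, replacing $Z_{j,b}$ by $Z_j$ changes it by $O(1)$. The remaining sum over $b$ is a field with bounded coefficients of zero sum, because $F_j'$ is Lipschitz and vanishes at both ends. So (9) applies.

By Proposition 7, we may therefore replace $X$ in $\langle\Theta,X\rangle$ by $J\Xi$, where $\Xi=X^{(w')}$ and $w'\ge w$ is large. Let $S_b$ exchange the endpoints of $b$. It fixes $Z_{j,b}$, so
$$\langle\Theta,J\Xi\rangle=N^{1/2}\sum_{j,b}\big\langle T^{j,b}_{b_+}Z_{j,b},\,(1-S_b)J\Xi\big\rangle .$$
The product rule gives
$$(1-S_b)J\Xi=(n-1)N^{-3/2}\sum_i\big(F_i'(b_-/N)_{b_+}-F_i'(b_-/N)_{b_-}\big)J\partial_i\Xi+O(N^{-2}).$$
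By Lemma 6(a,b), $\langle\Theta,J\Xi\rangle=\langle X^{(w)},\mathcal L\Xi\rangle+o(1)$. This equals $\langle X^{(w)},\mathcal LX^{(w)}\rangle+o(1)$, since $\mathcal L$ preserves $\mathcal F_w$.

Thus (b) holds with every $R_n^{-1}$. By continuity it holds with $R^{-1}$, for any limit point $R$ of the $R_n$. Applying it to the trial vectors of (a) gives $D\ge R^{-1}>0$. Appendix B proves $D\le R^{-1}$, which completes the proof of Proposition 9. ∎

## 6 Calculating the Moments

We now prove Theorem 1, with $k=\sum ja_j$. Choose a unit vector $e\in V_\lambda$, and let $p$ project onto $e\otimes\mathcal H_\lambda$. This projection belongs to the span of the $g^{\otimes N}$. The space
$$\mathcal M=\{X:X=p^{\otimes k}Xp^{\otimes k}\}\cong\mathrm{End}(\mathcal H_\lambda^{\otimes k})$$
is invariant under $H$, and bounded sequences in it are neutral.

Let $\pi,\pi'\in S_k$ have cycle types $a,b$. The trace of the map $X\mapsto OXO'$ is $\mathrm{Tr}\,O\,\mathrm{Tr}\,O'$. The left side of (3) is therefore
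$$\mathrm{Tr}_{\mathcal M}\big[(\pi,\pi')\,e^{-\tau N^2H}\big],\qquad(\pi,\pi')X=\pi X\pi'^{-1}. \tag{15}$$

**The comparison space**

We have $\dim\mathcal H_\lambda\to\infty$. Otherwise, along a subsequence, $S_N$ would act on $\mathcal H_\lambda$ through one-dimensional representations. These are trivial for $N>q$. But (10), for one replica and the normalized operator $p$, says that the mean value of SWAP on $\mathcal H_\lambda$ tends to $1/q$.

The replica permutations are thus linearly independent on $\mathcal H_\lambda^{\otimes k}$ for large $N$. The part of $\mathcal E_N$ of type $\lambda$ on the right in every replica is
$$\mathrm{End}(V_\lambda^{\otimes k})\otimes\mathbb C[S_k].$$

The map $J$ intertwines the left and right actions of $G^k\rtimes S_k$, where only the left action affects $\mathcal F$. Write $\mathcal F=\mathcal B^{\otimes k}$, with $\mathcal B$ the Gaussian space for one replica. The subspace of $\mathcal F\otimes\mathcal E_N$ corresponding to $\mathcal M$ is then
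$$\mathcal M^0=\mathcal B_\lambda^{\otimes k}\otimes\mathbb C[S_k],\qquad\mathcal B_\lambda=\mathrm{Hom}_G(V_\lambda,\mathcal B\otimes V_\lambda).$$
On it, $(\pi,\pi')$ permutes the factors $\mathcal B_\lambda$ by $\pi$ and sends $\sigma$ to $\pi\sigma\pi'^{-1}$.

By character orthogonality and the free boson trace formula, $\mathrm{Tr}_{\mathcal B_\lambda}e^{-\tau\mathcal L_D}=Z_\lambda(\tau)$. Hence
$$\mathrm{Tr}_{\mathcal M^0}\big[(\pi,\pi')e^{-\tau\mathcal L_D}\big]=\#\{\sigma:\pi\sigma=\sigma\pi'\}\prod_jZ_\lambda(j\tau)^{a_j}. \tag{16}$$
The number of such $\sigma$ is $\delta_{ab}\prod_j a_j!\,j^{a_j}$. So (16) is the main term of (3).

**Convergence of the traces**

Each eigenvalue of $\mathcal L_D$ has multiplicity on $\mathcal M^0$ at most $k!$ times its multiplicity on $\mathcal F$. From any subsequence we can therefore extract one along which these multiplicities stabilize, in each isotypic component of $S_k\times S_k$.

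Fix such a component. Let $e_1\le e_2\le\cdots$ be the limiting eigenvalues of $\mathcal L_D$ there, with missing eigenvalues set to $+\infty$. Let $E_{i,N}$ be the eigenvalues of $N^2H$ in the corresponding component of $\mathcal M$.

Use the trial vectors of Proposition 9(a), projected onto this component. The projection changes them by $o(1)$ and does not increase their energy. By min–max, $\limsup E_{i,N}\le e_i$.

Conversely, suppose that $E_{i,N}$ stays bounded. On the span of the first $i$ eigenvectors, $X\mapsto X^{(w)}$ takes values in the corresponding component of $\mathcal M^0$. By Proposition 7, it is arbitrarily close to an isometry for large $w$ and $N$. Proposition 9(b) and min–max give $\liminf E_{i,N}\ge e_i$. Thus $E_{i,N}\to e_i$.

Appendix A shows that, for all large $N$, the number $\mathcal N(E)$ of eigenvalues of $N^2H$ on $\mathcal M$ not exceeding $E$ satisfies
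$$\mathcal N(E)\le\exp(C\sqrt E\log E),\qquad E\ge2. \tag{17}$$
So the tails of (15) and (16) are uniformly small for $\tau\ge\tau_0$. The $k!$ zero eigenvalues are exact, and all other limits are positive. The difference between (15) and (16) therefore tends to zero uniformly in $\tau\ge\tau_0$. ∎

## 7 Closing Remarks

The two factors in $kZ_\lambda(k\tau)$ have separate origins. The ramp counts the ground states $\sigma$ that commute with a $k$-cycle. The function $Z_\lambda$ counts diffusive excitations compatible with the total charge. For a simple group, a singlet cannot absorb a single such excitation, and this is why it relaxes faster. The argument never requires the circuit to generate all symmetric unitaries, which local gates generally cannot do [19].

The theorem concerns fixed $k$ and depth at least of order $N^2$. It does not reach the plateau, Floquet operators of bounded depth, or time-independent Hamiltonians. At nonzero non-Abelian charge density the limiting fields no longer commute, so Section 4 would need to be changed. We leave these cases open.

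## Appendix A: Counting Low-Lying Levels

We prove (17). Take $m=\lceil C_1\sqrt E\rceil$ blocks, with $C_1$ large. If $m>N/r$, the bound $\mathcal N(E)\le\Delta^N$ suffices.

Otherwise, (4) and (11) show that unit vectors of energy at most $E/N^2$ lie within $1/4$ of the ranges of two commuting projections. These are $\mathsf S_m$ and the spectral projection $K+M\le CE$. Their product is injective on the low energy space, so
$$\mathcal N(E)\le\sum_\mu\alpha_\mu\beta_\mu .$$
The sum is over partitions with at most $\Delta$ rows and level at most $CE$. Here $\alpha_\mu$ counts block-symmetric vectors in the irreducible representation $\mu$ of $S_N$. The number $\beta_\mu$ is the multiplicity of $\mu$ in the part of $\mathcal M$ with $M\le CE$.

There are at most $(CE)^\Delta$ terms. The number $\alpha_\mu$ counts semistandard tableaux of a fixed content in $m$ letters. Such a tableau is determined by the number of each letter in each row below the first, so $\alpha_\mu\le(CE)^{\Delta m}$.

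Schur–Weyl duality gives $\beta_\mu\le N^C$. This proves (17) for $E\ge\log^2N$. It remains to show $\beta_\mu\le E^C$ for $2\le E<\log^2N$.

**Reduction to symmetric tensors**

Write $\mu=(n,\mu')$, with $n=N-\ell$. Let $R\subset W^{\otimes\ell}$ be the range of a minimal projection of type $\mu'$ in $\mathbb C[S_\ell]$. Then $\dim R\le E^C$. By Pieri's rule, each copy of $\mu$ contains a nonzero vector in $R\otimes\mathrm{Sym}^nW$.

The mean field operator on the last $n$ sites is at most $2M$. Let $\mathcal W\subset\mathrm{Sym}^nW$ be its $\delta/2$-neutral spectral subspace for eigenvalues at most $E'=2CE$. By min–max, $\beta_\mu$ is at most the multiplicity in $R\otimes\mathcal W$ of the irreducible $G^k\times G^k$ module $\mathrm{End}(V_\lambda^{\otimes k})$.

For any module $R'$, the multiplicity of this irreducible module in $R'\otimes\mathcal E_{n'}$ is at most $k!\dim R'$. Indeed, $\mathcal E_{n'}$ embeds in $k!$ permuted copies of $L^2(G^k)$. By Frobenius reciprocity, each contributes
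$$\dim\mathrm{Hom}_{G^k}(V_\lambda^{\otimes k},R'\otimes V_\lambda^{\otimes k})\le\dim R'.$$

Let $I_r$ be the degree $r$ part of $I$, and let $p_\alpha$ be the components of $hv^{\otimes r}$ in an orthonormal basis of the range of $h$. We claim that, for some $j\le CE$, the equivariant map
$$\psi\mapsto(\Pi\,p_{\alpha_1}\cdots p_{\alpha_i}\psi)_{0\le i<j}\in\bigoplus_{i<j}\mathrm{Sym}^i(I_r^*)\otimes\mathcal E_{n-ir} \tag{18}$$
is injective on $\mathcal W$. Since $\sum_{i<j}\dim\mathrm{Sym}^i(I_r^*)\le E^C$, the claim gives the required bound.

**Injectivity**

For disjoint $r$-sets $A_1,A_2,\dots$, put $x_i=\|h_{A_1}\cdots h_{A_i}\psi\|$. Then $x_i^2=\sum_\alpha\|p_{\alpha_1}\cdots p_{\alpha_i}\psi\|^2$. These contractions are $\delta$-neutral for $i\le C\log^2N$. If a unit vector lies in the kernel of (18), repeated use of (8) gives
$$x_j\ge(c/n)^{j/2}\ge n^{-5j/8}. \tag{19}$$

Now take a unit eigenvector $\psi\in\mathcal W$. Expand
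$$E'x_i^2\ge\langle h_{A_1}\cdots h_{A_i}\psi,M\psi\rangle$$
according to the number $s$ of sites that a set in $M$ shares with $A_1\cup\dots\cup A_i$.

* The terms with $s=0$ contribute at least $\frac n2x_{i+1}^2$.
* Those with $s=1$ contribute at least $c\,i\,x_i^2-C\,i\,x_{i+1}^2$, by (7) applied to the contractions of $\psi$.
* Those with a given $s\ge2$ have total weight at most $Cn(i/n)^s$. Each has absolute value at most $x_ix_{i-s+1}$, since the set is disjoint from at least $i-s$ of the $A_l$.

Put $i_0=\lceil2E'/c\rceil+r$. For $i_0\le i\le C\log^2N$ we obtain
$$x_i\le C\sum_{s=2}^r(i/n)^{s-1}x_{i-s+1}.$$
Induction gives $x_i\le n^{-3(i-i_0)/4}$. Since $\dim\mathcal W\le n^\Delta$, every unit vector of $\mathcal W$ satisfies
$$x_j\le n^{\Delta/2-3(j-i_0)/4}.$$
For $j=6i_0+4\Delta+1$ this is incompatible with (19). So (18) is injective. ∎

## Appendix B: Identifying the Diffusion Matrix

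We prove $D\le R^{-1}$, working along a subsequence with $R_n\to R$. We use Proposition 7 and the lower bound with $R^{-1}$ from Section 5, for one replica on $n$ sites. Fix $T\in\mathfrak g$ and write $\psi=\psi_n[T]$.

**The solution is almost linear**

Let $\chi\in\mathcal E_n$ be the projection onto the sectors with $|\lambda|\le n^{3/4}$. Then $\|1-\chi\|\to0$. Put $X=n^{-3/2}\chi\psi$. This vector is orthogonal to $\mathcal E_n$, and
$$n^2\langle X,HX\rangle\le\langle T,RT\rangle+o(1). \tag{20}$$
By (4), (5) and (8), it is bounded, and hence is a neutral sequence.

Define $e(x)\in\mathfrak g_{\mathbb C}$ by $\langle T',e(x)\rangle=n^{-1}\langle T'_x,\chi\psi\rangle$. Then $\sum_x e(x)=0$. By (4),
$$|e(x)-e(y)|\le C\big(|x-y|/n\big)^{1/2}.$$
Removing $\chi$ changes $e(n)-e(1)$ by at most $Cn^{-1}\|1-\chi\|\,\|(1-S_{1n})\psi\|=o(1)$. Along a further subsequence, $e$ therefore converges uniformly to a mean zero function $F$ on $[0,1]$ with $F(1)-F(0)=RT$.

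Consider the part of $X^{(w)}$ that is linear in the Gaussians and proportional to $\chi$ in $\mathcal E_n$. Its coefficients tend to the cosine coefficients of $F$. As $w\to\infty$, its contribution to the lower bound tends to
$$\int_0^1\langle F',R^{-1}F'\rangle\,ds\ge\langle T,RT\rangle,$$
with equality only for $F(s)=(s-\frac12)RT$.

Comparison with (20) forces equality. It also forces every other component of $X^{(w)}$ to tend to zero, since $\mathcal L_{R^{-1}}$ is positive off the constants and $\Pi X=0$. Proposition 7 now gives
$$\chi\psi=\theta+\eta,\qquad\theta=\sum_x\Big(x-\frac{n+1}2\Big)(RT)_x,\qquad\|\eta\|^2=o(n^3). \tag{21}$$

**Localizing the correction**

Fix a small $\epsilon>0$. Let $\mathsf E_{a,b}$ be the normalized partial trace over the sites outside $[a,b]$. Let $\bar\eta$ be the average of $\mathsf E_{a,b}\eta$ over $a\in[\epsilon n,2\epsilon n]$ and $b\in[(1-2\epsilon)n,(1-\epsilon)n]$. For a window starting at $x$ there are three cases.

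* If it lies inside $[a,b]$, then $\nabla_x(\theta+\mathsf E_{a,b}\eta)=\mathsf E_{a,b}\nabla_x(\chi\psi)$. This has norm at most $\|\nabla_x\psi\|$.
* If it is disjoint from $[a,b]$, then $\nabla_x\mathsf E_{a,b}\eta=0$.
* If it straddles $b$, then $\nabla_x\mathsf E_{a,b}\eta=\nabla_x(\mathsf E_{a,b}-\mathsf E_{a,x-1})\eta$. The end $a$ is treated in the same way.

For each $x$, the last case has probability $O(1/(\epsilon n))$. The successive differences $\mathsf E_{a,b}-\mathsf E_{a,b-1}$ are mutually orthogonal projections. By (21), the averaged straddling terms have total squared norm at most
$$C(\epsilon n)^{-2}\|\eta\|^2=o(n).$$
The last two cases occur only for $O(\epsilon n)$ values of $x$, and $\nabla_x\theta$ is bounded. Convexity then gives
$$\frac1n\sum_x\|\nabla_x(\theta+\bar\eta)\|^2\le\langle T,RT\rangle+C\epsilon+o(1). \tag{22}$$

Let $O$ be the Hermitian part of $\bar\eta/n$. Taking the Hermitian part does not increase (22). Extend $\theta$ linearly to the infinite chain. Since $O$ is supported away from the ends of $[1,n]$, the quantity $\nabla_0\sum_y(y(RT)_y+O_y)$ is the average over $1\le x\le n$ of $\nabla_x(\theta+nO)$, translated back to the origin.

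By (2), (22) and convexity,
$$\langle RT,D\,RT\rangle\le\langle T,RT\rangle+C\epsilon .$$
Letting $\epsilon\to0$ proves $D\le R^{-1}$. ∎

## References

[1] H. Gharibyan, M. Hanada, S. H. Shenker and M. Tezuka, *Onset of random matrix behavior in scrambling systems*, JHEP 07 (2018) 124.

[2] B. L. Altshuler and B. I. Shklovskii, Sov. Phys. JETP 64 (1986) 127; L. Erdős and A. Knowles, Commun. Math. Phys. 333 (2015) 1365.

[3] A. J. Friedman, A. Chan, A. De Luca and J. T. Chalker, *Spectral statistics and many-body quantum chaos with conserved charge*, Phys. Rev. Lett. 123 (2019) 210603.

[4] D. Roy and T. Prosen, Phys. Rev. E 102 (2020) 060202.

[5] M. Winer and B. Swingle, *Hydrodynamic theory of the connected spectral form factor*, Phys. Rev. X 12 (2022) 021009.

[6] B. Bertini, P. Kos and T. Prosen, Phys. Rev. Lett. 121 (2018) 264101; Commun. Math. Phys. 387 (2021) 597.

[7] O. Ogunnaike, J. Feldmeier and J. Y. Lee, arXiv:2304.13028; S. Moudgalya and O. I. Motrunich, arXiv:2309.15167.

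[8] S. N. Hearth, M. O. Flynn, A. Chandran and C. R. Laumann, *Unitary k-designs from random number-conserving quantum circuits*, arXiv:2306.01035.

[9] M. Lastres and S. Moudgalya, *Geometry of noisy quantum many-body dynamics with continuous symmetries: entanglement and correlations*, arXiv:2608.11297.

[10] T. Yada, *Optimal scaling of unitary design formation in U(1)-symmetric random circuits: a bottleneck slower than charge transport*, arXiv:2609.39458.

[11] Y. Liang and H. Zhu, *The diffusive spectral gap of the qubit eSWAP chain*, arXiv:2610.05152.

[12] P. Diaconis and L. Saloff-Coste, Ann. Probab. 21 (1993) 2131.

[13] R. L. Hudson and G. R. Moody, Z. Wahrsch. Verw. Gebiete 33 (1976) 343; M. Christandl, R. König, G. Mitchison and R. Renner, Commun. Math. Phys. 273 (2007) 473.

[14] S. Knabe, J. Stat. Phys. 52 (1988) 627.

[15] H. Spohn, *Large Scale Dynamics of Interacting Particles*, Springer (1991); S. R. S. Varadhan, *Nonlinear diffusion limit for a system with nearest neighbor interactions II*, Pitman Res. Notes Math. 283 (1993) 75.

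[16] S. Armstrong, T. Kuusi and J.-C. Mourrat, *Quantitative Stochastic Homogenization and Large-Scale Regularity*, Springer (2019); A. Giunti, C. Gu and J.-C. Mourrat, Ann. Probab. 50 (2022) 1885.

[17] M. Lewin, P. T. Nam, S. Serfaty and J. P. Solovej, Commun. Pure Appl. Math. 68 (2015) 413; M. Correggi, A. Giuliani and R. Seiringer, Commun. Math. Phys. 339 (2015) 279.

[18] P. Diaconis and M. Shahshahani, J. Appl. Probab. 31A (1994) 49.

[19] I. Marvian, Nature Physics 18 (2022) 283.
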